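\documentclass[journal,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The evaluation complexity of tracking optimal generalized Nash equilibria in monotone games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone game may have a continuum of equilibria, and the best one for a system-level objective moves when the game changes. This equilibrium is known to be trackable with sufficiently many iterations per time step, but it is not known how many are necessary. In this paper, we determine the minimum number of evaluations per time step over all deterministic algorithms, up to a constant factor and jointly in the accuracy, the drift, the dimension and the error bound of the game. The hybrid steepest descent method is optimal above a critical dimension, and a centroid filter is optimal below it. Under a linear error bound and a fixed budget, an optimal equilibrium that moves by $\delta$ per step can be tracked with an error of order $\delta^{1/3}$ in high dimension and $\delta^{1/2}$ in fixed dimension, and no better. We then assume only that the equilibrium set and the objective vary slowly, and show that the exact exponent in high dimension becomes $1/4$.
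\end{abstract}

\begin{IEEEkeywords}
Multi-agent systems, Nash equilibrium seeking, Time-varying optimization, Oracle complexity
\end{IEEEkeywords}

\section{Introduction}

\subsubsection*{Motivation}
Energy markets, traffic networks and other systems of self-interested agents with shared resources are commonly operated at a generalized Nash equilibrium (GNE) \cite{facchinei10}. If the game is merely monotone, its equilibria need not be unique and they can differ widely in quality. Benenati, Ananduta and Grammatico \cite{benenati22} showed that the equilibrium minimizing a convex selection function can be computed by the hybrid steepest descent method (HSDM) \cite{yamada05}. For a fixed game, there are now richer selection criteria \cite{matsuo25}, rates in terms of gap functions \cite{kaushik21,samadi25,cortild25}, and rates for the distance to the selected point under error bounds \cite{barros26,tatarenko26}. Without a condition such as an error bound, zero-respecting first-order methods admit no uniform guarantee on the optimal value \cite{zhang24}.

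Much less is known when the game changes during the computation. For strongly monotone or contractive problems, one iteration per time step keeps the error proportional to the drift of the solution \cite{simonetto20,hadiji24}, and lower bounds are available in smooth strongly convex optimization \cite{madden21}. These results do not cover equilibrium selection, where the target is determined by two nested problems.

\subsubsection*{The budget of optimal equilibrium tracking}
To our knowledge, the reference result on tracking an optimal GNE is still \cite[Thm.~3]{benenati22}. If the optimal equilibrium moves by at most $\delta$ per time step, then the restarted HSDM attains an error of order $\delta$ plus any prescribed tolerance, provided that the number $K$ of iterations per time step is large enough. In a real-time system, however, $K$ is imposed by the communication network. This raises three questions. Which accuracy can be reached with a given $K$? Can some other algorithm do better? And what can be guaranteed if only the data of the problem are known to vary slowly? The last question matters because an estimate of $\delta$ is in general unavailable when the game varies \cite[Sect.~V]{benenati22}.

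\subsubsection*{Contributions}
Our main result (Theorem~\ref{th:main}) answers the first two questions. Let $n$ be the dimension, let $R$ be the ratio between the gradient bound and the strong convexity constant of the selection function, and let $\psi$ be the modulus of the error bound of the game, for instance linear or H\"older. The least number of evaluations of the current game per time step with which a deterministic algorithm can guarantee the error $\varepsilon$ is of order
\begin{equation}\label{eq:intro}
1+\min\left\{\frac{\delta\varepsilon}{\gamma^2},\; n\log\left(1+\frac{\delta}{\sqrt n\,\gamma}\right)\right\},\qquad \gamma=\psi(\varepsilon^2/R).
\end{equation}
The HSDM attains the first term, and a centroid filter attains the second. Under a linear error bound, the best error with $K\le n$ evaluations is thus of order
\[
\min\big\{(R^2\delta/K)^{1/3},\; n^{1/4}(R\delta/K)^{1/2}\big\}.
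\]
In particular, no fixed budget gives the error of order $\delta$ that is available in strongly monotone games. The lower bounds hold for cocoercive games with box constraints and one fixed quadratic selection function. They show that a small drift in some decision variables can hide a much larger, constant component of the optimal equilibrium forever.

For the third question, we let the equilibrium set and the selection function drift at rate $\delta$, with no further assumption on the optimal equilibrium. In high dimension, the least budget is of order $1+\delta R/\gamma^2$ and the HSDM is again optimal. Under a linear error bound, the best error is then of order $(R^3\delta/K)^{1/4}$. In low dimension, we determine this budget up to one logarithmic factor.

The proofs build on several known ideas. The descent condition that we use for the HSDM appears, for static problems, in \cite{benenati22,barros26}. The filter combines the center-of-gravity method \cite{levin65,newman65} with exponential weights for moving comparators \cite{herbster98}; see \cite{narayanan13} for related uses of time-varying log-concave densities. The lower bounds use the resisting oracles of \cite{nemirovski83}, which were designed for non-smooth minimization. We convert them into Lipschitz monotone games by means of a triangular complementarity problem, of the type used in \cite{murty78} to study pivoting methods, and we make them run indefinitely under a speed limit.

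\subsubsection*{Paper organization}
Section~\ref{sec:prelim} collects the background and Section~\ref{sec:problem} defines the evaluation budget. Section~\ref{sec:upper} analyzes the two algorithms. Section~\ref{sec:lower} gives the lower bounds and the main result. Section~\ref{sec:example} works out a three-agent example. The proofs are in the appendices.

\section{Mathematical preliminaries}\label{sec:prelim}

\paragraph*{Notation}
Norms, distances and projections are Euclidean, and $d_{\mathrm H}$ is the Hausdorff distance. We write $[s]_+:=\max\{s,0\}$, $\nu(x):=x/\|x\|$ for $x\ne0$, and $\nu(0):=0$. The Gaussian law with mean $z$ and covariance $\Sigma$ is $\mathcal N(z,\Sigma)$, and $\KL$ is the Kullback--Leibler divergence.

\paragraph*{Log-concave distributions}
If a random vector has a log-concave density, then so does every non-constant real affine function of it. If a real random variable $Z$ has a log-concave density, then $s\mapsto\Pr(Z>s)$ is log-concave and $\Pr(Z\ge\E Z)\ge1/e$ \cite[Sect.~5]{lovasz07}. For probability measures $P,Q$ and a function $V\ge0$, Jensen's inequality gives
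\begin{equation}\label{eq:DV}
-\log\E_P\, e^{-V}\le\E_QV+\KL(Q\|P).
\end{equation}

\paragraph*{Operator theoretic definitions}
Let $\Y\subset\R^n$ be non-empty, compact and convex. An operator $\T\colon\Y\to\Y$ with $\fix(\T)\neq\varnothing$ is \emph{quasi-nonexpansive} if $\|\T(\omega)-y\|\le\|\omega-y\|$ for all $\omega\in\Y$ and $y\in\fix(\T)$. Its fixed-point set is then closed and convex \cite{bauschke11}. We call such an operator \emph{quasi-shrinking with function $D$} \cite{yamada05} if $D$ is non-decreasing, positive on $(0,\infty)$, and
\[
\dist(\omega,\fix(\T))-\dist(\T(\omega),\fix(\T))\ge D(\dist(\omega,\fix(\T)))\quad\text{for all }\omega\in\Y\setminus\fix(\T).
\]
We quantify this property as follows.

\begin{definition}\label{def:modulus}
A function $\psi\colon\R_{\ge0}\to\R_{\ge0}$ with $\psi(0)=0$ is a \emph{modulus} if $r\mapsto\psi(r)/r$ is non-decreasing with values in $(0,1/4]$. It has \emph{order} $p\ge1$ if $\psi(sr)\le s^p\psi(r)$ for all $s\ge1$ and $r\ge0$. An operator $\T\colon\Y\to\Y$ with $\fix(\T)\ne\varnothing$ is \emph{$\psi$-attracting} if, for all $\omega\in\Y$ and $y\in\fix(\T)$,
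\begin{equation}\label{eq:attract}
\|\T(\omega)-y\|^2\le\|\omega-y\|^2-\psi(\dist(\omega,\fix(\T)))^2.
\end{equation}
\end{definition}

The main examples are the linear modulus $\psi(r)=r/\kappa$ with $\kappa\ge4$, which has order $1$, and the H\"older modulus $\psi(r)=\min\{cr^p,r/4\}$, which has order $p$. The bound $1/4$ is only a normalization, since \eqref{eq:attract} cannot hold with a ratio above $1$. The next lemma shows that the two notions are equivalent up to averaging.

\begin{lemma}\label{le:equiv}
Let $\Delta>0$ bound the diameter of $\Y$.
\begin{enumerate}[(i)]
\item A $\psi$-attracting operator is quasi-shrinking with $D(r)=\psi(r)^2/(2r)$.
\item If $\T$ is quasi-shrinking with function $D$, then $(\Id+\T)/2$ is $\psi$-attracting with $\psi(r)=\frac r4\min\{D(r)/\Delta,1\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:equiv}.
\end{proof}

\section{Online tracking of optimal generalized Nash equilibria}\label{sec:problem}

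\subsection{Time-varying equilibrium selection problem}
At each time $t\in\N=\{1,2,\dots\}$, a set $\mathcal I$ of agents plays the game
\begin{equation}\label{eq:game}
\forall i\in\mathcal I:\quad\min_{x_i\in\mathcal X_{i,t}}J_{i,t}(x_i,x_{-i})\quad\text{s.t.}\quad\sum_{j\in\mathcal I}g_{j,t}(x_j)\le0.
\end{equation}
Under standard convexity, monotonicity and Lipschitz conditions, the variational GNEs of \eqref{eq:game}, together with their dual variables, are the fixed points of an operator that the agents evaluate in one or two communication rounds \cite[Sects.~III--IV]{benenati22}. We work directly with such operators. Let $\omega\in\R^n$ collect all the variables, and let $\Y\subset\R^n$ be a known non-empty compact convex set in which the equilibria are sought. The game at time $t$ is represented by $\T_t\colon\Y\to\Y$, its equilibrium set is $S_t:=\fix(\T_t)$, and the target is
\begin{equation}\label{eq:target}
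\omega_t^\star:=\argmin_{\omega\in S_t}\phi_t(\omega).
\end{equation}

\begin{assumption}\label{as:T}
There is a modulus $\psi$ such that $\T_t$ is $\psi$-attracting for all $t\in\N$.
\end{assumption}

\begin{assumption}\label{as:phi}
For all $t\in\N$, the selection function $\phi_t$ is differentiable and $\sigma$-strongly convex on $\Y$, and $\|\nabla\phi_t\|\le U$ on $\Y$, where $\sigma,U>0$.
\end{assumption}

We set $R:=U/\sigma$. By Assumption~\ref{as:phi}, the diameter of $\Y$ is at most $2R$.

\begin{remark}
By Lemma~\ref{le:equiv}, Assumption~\ref{as:T} is a quantitative form, on $\Y$, of the uniform quasi-shrinking assumption of \cite{benenati22}. It can also be read as an error bound. The forward-backward-forward operator decreases the squared distance to every solution by a fixed multiple of the squared forward-backward residual \cite{tseng00}. Composition with $\proj_\Y$ preserves this inequality for the solutions in $\Y$. Thus, Assumption~\ref{as:T} holds if the residual dominates a suitable multiple of $\psi(\dist(\cdot,S_t))$ on $\Y$.
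\end{remark}

We describe the time variation by one of the following two assumptions, where $\delta>0$.

\begin{assumption}[Drifting optimum]\label{as:opt}
For all $t\in\N$, $\|\omega^\star_{t+1}-\omega^\star_t\|\le\delta$.
\end{assumption}

\begin{assumption}[Drifting data]\label{as:data}
For all $t\in\N$, $d_{\mathrm H}(S_{t+1},S_t)\le\delta$ and $\sup_\Y|\phi_{t+1}-\phi_t|\le U\delta$.
\end{assumption}

Assumption~\ref{as:opt} is the one made in \cite{benenati22}. We define $\bar\delta:=\delta$ under Assumption~\ref{as:opt} and $\bar\delta:=2\sqrt{R\delta}$ under Assumption~\ref{as:data}. In both cases, $\bar\delta$ bounds the motion of the target in one time step (see Appendix~\ref{app:path}).

\subsection{Evaluation budget}
An \emph{algorithm with budget $K\in\N$} is a deterministic rule that knows $\Y,\psi,\sigma,U,\delta$ and the desired accuracy. At time $t$, it first commits to a decision $\omega_t$. It then evaluates each of $\T_t$ and $\nabla\phi_t$ at no more than $K$ points of $\Y$. Every choice may depend on all previous observations, and memory and arithmetic are unrestricted. The \emph{tracking error} is $\limsup_{t\to\infty}\|\omega_t-\omega^\star_t\|$.

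\begin{definition}\label{def:budget}
Fix $n,\psi,\sigma,U,\delta$ and one of Assumptions~\ref{as:opt} and~\ref{as:data}. The \emph{evaluation budget} $K^\star(\varepsilon)$ is the least $K$ with the following property: for every $\Y$, some algorithm with budget $K$ has tracking error at most $\varepsilon$ on all sequences $(\T_t,\phi_t)_{t\in\N}$ that satisfy Assumptions~\ref{as:T}, \ref{as:phi} and the chosen drift assumption.
\end{definition}

\begin{remark}
If $\bar\delta\le R$, no budget guarantees an error below $\bar\delta/4$. To see this, let $\Y$ be a segment of length $\bar\delta/2$, $\T_t=\Id$, and $\phi_t=\frac\sigma2\|\cdot-z_t\|^2$, where $z_t$ is an endpoint farthest from $\omega_t$. On the other hand, any decision in $\Y$ has error at most $2R$. The range $8\bar\delta\le\varepsilon\le R/12$ considered below is therefore the whole non-trivial range, up to constants.
\end{remark}

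\section{Optimal equilibrium tracking algorithms}\label{sec:upper}

We analyze both algorithms over windows of several time steps, so no substantial progress is required within a single step. For a scale $\eta>0$, let
\begin{equation}\label{eq:scales}
d_\eta:=\frac{\eta^2}{36R},\qquad\gamma_\eta:=\psi(d_\eta),\qquad\mu_\eta:=\frac{\delta}{\sqrt n\,\gamma_\eta},\qquad
W_\eta:=\begin{cases}1+\lfloor\eta/\delta\rfloor&\text{under Assumption~\ref{as:opt}},\\1+\lfloor d_\eta/(4\delta)\rfloor&\text{under Assumption~\ref{as:data}}.\end{cases}
\end{equation}
Under either assumption, each window of length $W_\eta$ contains a slow path of nearly optimal equilibria.

\begin{lemma}\label{le:path}
Let Assumptions~\ref{as:T}, \ref{as:phi} and either~\ref{as:opt} or~\ref{as:data} hold. Let $\bar\delta\le\eta\le R$ and $W=W_\eta$.
\begin{enumerate}[(i)]
\item It holds that $(W-1)\delta\le\eta$, $\|\omega^\star_{t+1}-\omega^\star_t\|\le\eta$, and $\|\omega^\star_{t+k}-\omega^\star_t\|\le2\eta$, for all $t$ and $0\le k\le W$.
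\item For every $t$, there are points $y_s\in S_s$, $s=t,\dots,t+W-1$, such that $y_{t+W-1}=\omega^\star_{t+W-1}$, $\|y_{s+1}-y_s\|\le\delta$, $\|y_s-\omega_s^\star\|\le\eta$, and
\begin{equation}\label{eq:key}
\frac1U\langle\nabla\phi_s(\omega),\omega-y_s\rangle\ge\frac{\|\omega-y_s\|^2}{2R}-\dist(\omega,S_s)-d_\eta\quad\text{for all }\omega\in\Y.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:path}.
\end{proof}

\subsection{Tracking via the restarted hybrid steepest descent method}
Algorithm~\ref{alg:hsdm} is the restarted HSDM of \cite{benenati22} with an added projection. If $\Y$ is a product of local sets, the projection requires no communication.

\begin{algorithm}[ht]
\caption{Optimal GNE tracking via the projected HSDM}\label{alg:hsdm}
\textbf{Initialization.} Choose $\omega_1\in\Y$ and $\beta>0$.

\textbf{Iteration at time $t$.} Starting from $\omega=\omega_t$, apply $K$ times the update
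\[
\omega\leftarrow\proj_\Y\big(\T_t(\omega)-\beta\nabla\phi_t(\T_t(\omega))\big),
\]
and let $\omega_{t+1}$ be the result.
\end{algorithm}

\begin{theorem}\label{th:hsdm}
Let Assumptions~\ref{as:T}, \ref{as:phi} and either~\ref{as:opt} or~\ref{as:data} hold. Let $8\bar\delta\le\varepsilon\le R$, $\eta=\varepsilon/8$ and $\beta=\gamma_\eta^2/(4d_\eta U)$. If
\begin{equation}\label{eq:Khsdm}
K\ge\frac{\eta^2}{W_\eta\gamma_\eta^2},
\end{equation}
then Algorithm~\ref{alg:hsdm} satisfies $\|\omega_{t+W_\eta}-\omega^\star_{t+W_\eta}\|\le\frac12\|\omega_t-\omega_t^\star\|+3\eta$ for all $t$. In particular, its tracking error is at most $\varepsilon$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hsdm}.
\end{proof}

Since $W_\eta\to\infty$ as $\delta\to0$, one iteration per time step reaches any prescribed accuracy if the drift is small enough.

\subsection{Tracking via a centroid filter}
In low dimension, a coordinator can extract more from each evaluation. Algorithm~\ref{alg:filter} maintains a log-concave distribution over the possible paths of the target in the current window. The agents evaluate the game at the projected mean of the current position. From the result, the coordinator builds a vector $g$ that separates the mean from the path of Lemma~\ref{le:path}, unless the evaluated point is already close to that path. Paths on the wrong side are then down-weighted. The algorithm is deterministic, since the distribution is only used to compute means.

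\begin{algorithm}[ht]
\caption{Optimal GNE tracking via a centroid filter}\label{alg:filter}
\textbf{Initialization.} Choose $\bar\omega\in\Y$ and set $t=1$. Let $\eta$ be the smallest number of the form $2^J\varepsilon/8$, $J\in\N$, with $\eta\ge R/7$.

\textbf{Window starting at time $t$,} with $W=W_\eta$.
\begin{enumerate}
\item Use the decision $\omega_s=\bar\omega$ for $s=t,\dots,t+W-1$. Let $P$ be the law of the random walk $(Y_t,\dots,Y_{t+W-1})$ with independent increments and
\[
Y_t\sim\mathcal N\Big(\bar\omega,\big(\gamma_\eta^2+\tfrac{(14\eta)^2}{n}\big)I\Big),\qquad
Y_{s+1}-Y_s\sim\mathcal N\Big(0,\big(\tfrac{\delta^2}{n}+\tfrac{2\mu_\eta\gamma_\eta^2}{1+\mu_\eta}\big)I\Big).
\]
\item At each time $s$ of the window, repeat $K$ times:
\begin{enumerate}[(i)]
\item Set $z=\E_PY_s$ and $\omega=\proj_\Y(z)$. Evaluate $\T_s(\omega)$ and $\nabla\phi_s(\omega)$.
\item Set
\[
g=\nu(\omega-\T_s(\omega))+\frac{\gamma_\eta}{d_\eta U}\nabla\phi_s(\omega)+\frac32\nu(z-\omega),\qquad
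\ell(y)=\Big[1+\frac{\langle g,y-z\rangle}{16\gamma_\eta}\Big]_+.
\]
\item Multiply the density of $P$ by $\exp(-\ell(Y_s)/20)$ and normalize.
\end{enumerate}
\item Among the $KW$ evaluated points, counted with multiplicity, choose as the new $\bar\omega$ one that has more than half of them within distance $4\eta$.
\item Set $t\leftarrow t+W$ and $\eta\leftarrow\max\{\eta/2,\varepsilon/8\}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:filter}
Let Assumptions~\ref{as:T}, \ref{as:phi} and either~\ref{as:opt} or~\ref{as:data} hold, and let $8\bar\delta\le\varepsilon\le R$. If
\begin{equation}\label{eq:Kfilter}
K\ge90\,n\left(\log(1+\mu_\eta)+\frac1{W_\eta}\log\Big(1+\frac{14\eta}{\sqrt n\,\gamma_\eta}\Big)\right)
\end{equation}
for $\eta=\varepsilon/8$, then Algorithm~\ref{alg:filter} is well defined and its tracking error is at most $\varepsilon$.
\end{theorem}
\begin{proof}
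See Appendix~\ref{app:filter}.
\end{proof}

\begin{remark}
Algorithm~\ref{alg:filter} saves evaluations of the game at the cost of integrals in dimension $nW_\eta$. We use it to identify the evaluation budget and make no claim on its arithmetic cost.
\end{remark}

\section{Fundamental limits of optimal equilibrium tracking}\label{sec:lower}

\subsection{Monotone games that mask their equilibria}
A subgradient of a maximum of affine functions can conceal all but one of them, but it is discontinuous. We now build a Lipschitz monotone game with a similar property, by giving the functions an order of priority.

Let $\Xi\subset\R^{n-1}$ be a box centered at the origin, possibly with degenerate sides, whose points have norm at most $R/4$. Write $\omega=(\xi,v)$ and let
\begin{equation}\label{eq:hardphi}
\Y:=\Xi\times[0,R/3],\qquad\phi(\omega):=\tfrac\sigma2\big(\|\xi\|^2+(v+R/2)^2\big).
\end{equation}
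Then $\|\nabla\phi\|\le\sigma R=U$ on $\Y$, so Assumption~\ref{as:phi} holds. Given $\tau\in(0,1]$ and an ordered list $h_1,\dots,h_H$ of affine functions of $\xi$, define
\[
c_k(\omega):=h_k(\xi)-\tau v,\qquad M_0:=0,\qquad M_k:=\max\{0,c_1,\dots,c_k\},
\]
and
\begin{equation}\label{eq:hardT}
G(\omega):=\sum_{k=1}^H\big(M_k(\omega)-M_{k-1}(\omega)\big)\nabla c_k,\qquad\T(\omega):=\proj_\Y\big(\omega-\tfrac12G(\omega)\big).
\end{equation}
The following \emph{masking property} is immediate: if $h_k(\xi)\le\max_{i\le j}h_i(\xi)$ for all $k>j$, then $\T(\omega)$ equals the value obtained from the list $h_1,\dots,h_j$ alone.

\begin{lemma}\label{le:hard}
Let $\Gamma,\Lambda>0$ satisfy $\psi(4\Gamma\Lambda/R)\le\Gamma/2$, and let $\tau=\min\{1,R/(2\Lambda)\}$. Assume that:
\begin{enumerate}[(a)]
\item $\|\sum_kq_k\nabla h_k\|\le\|q\|$ for all $q\in\R^H$, and $h_k\le\Gamma$ on $\Xi$ for all $k$;
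\item there are $\xi^\star\in\Xi$ and multipliers $\pi_k\ge0$ with $h_k(\xi^\star)\le0$, $\pi_kh_k(\xi^\star)=0$, $\xi^\star+\sum_k\pi_k\nabla h_k=0$ and $\sum_k\pi_k\le\Lambda$.
\end{enumerate}
Then, the following statements hold:
\begin{enumerate}[(i)]
\item $\T$ is nonexpansive and $\psi$-attracting, $\fix(\T)=\{\omega\in\Y\mid M_H(\omega)=0\}$, and $\dist(\omega,\fix(\T))\le2M_H(\omega)/\tau$ on $\Y$.
\item The minimizer of $\phi$ over $\fix(\T)$ is $(\xi^\star,0)$.
\item Adding constants $o_k$ to the functions $h_k$ changes $\T(\omega)$ by at most $\|(o_1,\dots,o_H)\|$.
\item The mapping $F:=\Id-\T\circ\proj_\Y$ is $\frac12$-cocoercive on $\R^n$. It is the pseudogradient of a game of $n$ agents with feasible set $\Y$, whose forward-backward operator on $\Y$ is $\T$ and whose set of Nash equilibria is $\fix(\T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hard}.
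\end{proof}

An evaluation of $F$ anywhere in $\R^n$ amounts to one evaluation of $\T$ in $\Y$. Therefore, the lower bounds below also apply to algorithms that access the pseudogradient directly, whichever splitting they use.

\subsection{Lower bounds on the evaluation budget}

\begin{theorem}\label{th:lower}
Let $n\ge3$, $8\bar\delta\le\varepsilon\le R/12$, $\rho:=\psi(96\varepsilon^2/R)$ and $m_0:=\min\{n-2,4\varepsilon^2/\rho^2\}$. Under either drift assumption, $K^\star(\varepsilon)>K$ in each of the following cases:
\begin{enumerate}[(i)]
\item $K\le m_0/B$, where $B=\lceil10\varepsilon/\delta\rceil$ under Assumption~\ref{as:opt} and $B=\lceil96\varepsilon^2/(R\delta)\rceil$ under Assumption~\ref{as:data};
\item $K\le\min\{m_0/2,\ \delta\sqrt{m_0}/(6\rho)\}$;
\item $K\le(n-2)L$ for some $L\in\N$ with $\psi(8\cdot32^L\varepsilon^2/R)\le\delta/(4\sqrt n)$.
\end{enumerate}
The bounds hold for sequences of games as in Lemma~\ref{le:hard}, with the fixed selection function \eqref{eq:hardphi}. In cases (ii) and (iii), these sequences satisfy both drift assumptions and also $\sup_{\R^n}\|F_{t+1}-F_t\|\le\delta$.
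\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}\label{rem:past}
Case (i), which gives the high-dimensional bounds, remains valid if the algorithm may spend its budget on past operators $\T_s$, $s\le t$. Cases (ii) and (iii) use that only the current game can be evaluated, as happens when the evaluations are measurements or responses of the agents.
\end{remark}

We can now state the main result. For an accuracy $\varepsilon$, let
\[
\gamma:=\psi(\varepsilon^2/R),\qquad\mu:=\frac{\delta}{\sqrt n\,\gamma},\qquad n_{\mathrm c}:=\frac{\varepsilon^2}{\gamma^2}.
\]

\begin{theorem}\label{th:main}
For every $p\ge1$, there are constants $c_p,C_p>0$ such that the following holds for every modulus of order $p$, every $n\ge3$ and $8\bar\delta\le\varepsilon\le R/12$.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{as:opt},
\[
c_pA(\varepsilon)\le K^\star(\varepsilon)\le\lceil C_pA(\varepsilon)\rceil,\qquad A(\varepsilon):=\min\Big\{\frac{\delta\varepsilon}{\gamma^2},\ n\log(1+\mu)\Big\}.
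\]
\item Under Assumption~\ref{as:data}, if $n\ge n_{\mathrm c}$, then
\[
c_p\frac{\delta R}{\gamma^2}\le K^\star(\varepsilon)\le\Big\lceil C_p\frac{\delta R}{\gamma^2}\Big\rceil.
\]
\item Under Assumption~\ref{as:data}, if $n\le n_{\mathrm c}$, then
\[
c_pn\Big(\log(1+\mu)+\frac{\delta R}{\varepsilon^2}\Big)\le K^\star(\varepsilon)\le\Big\lceil C_pn\Big(\log(1+\mu)+\frac{\delta R}{\varepsilon^2}\log\big(1+\tfrac{n_{\mathrm c}}n\big)\Big)\Big\rceil.
\]
\end{enumerate}
The upper bounds are attained by Algorithm~\ref{alg:hsdm} if $n\ge n_{\mathrm c}$ and by Algorithm~\ref{alg:filter} if $n\le n_{\mathrm c}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For a linear error bound, we can invert these relations to obtain the best error for a given budget.

\begin{corollary}\label{cor:linear}
Let $n\ge3$ and $\psi(r)=r/\kappa$, and define
\[
e_1:=\min\Big\{\Big(\frac{\kappa^2R^2\delta}{K}\Big)^{1/3},\ \Big(\frac{\kappa\sqrt n\,R\delta}{K}\Big)^{1/2}\Big\},\qquad e_2:=\Big(\frac{\kappa^2R^3\delta}{K}\Big)^{1/4}.
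\]
There is a universal constant $C$ such that the infimum of the tracking errors that can be guaranteed with budget $K$ is within a factor $C$ of:
\begin{enumerate}[(i)]
\item $e_1$ under Assumption~\ref{as:opt}, if $K\le n$ and $C\bar\delta\le e_1\le R/C$;
\item $e_2$ under Assumption~\ref{as:data}, if $n\ge C\kappa^2R^2/e_2^2$ and $C\bar\delta\le e_2\le R/C$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\begin{remark}
Setting $\varepsilon=8\delta$ and $\psi(r)=r/\kappa$ in Theorem~\ref{th:main}(i) gives the cost of an error proportional to the drift, as in \cite[Thm.~3]{benenati22}. It is of order $\min\{\kappa^2R^2/\delta^2,\ n\log(1+\kappa R/(\sqrt n\delta))\}$, which diverges as $\delta\to0$. The large number of iterations required there is thus a property of the problem.
\end{remark}

\section{Illustrative example}\label{sec:example}
We show the masking mechanism for three agents and $K=1$. Let $\sigma=U=1$, $\psi(r)=r/4$ and $\delta\le1/8$. The agents choose $u\in[-\delta,\delta]$, $\zeta\in[-\sqrt\delta/4,\sqrt\delta/4]$ and $v\in[0,1/3]$. The game at time $t$ is obtained from \eqref{eq:hardT} with $\tau=1$ and
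\[
h_1=s_tu+\delta/2,\qquad h_2=\delta/4-b\sqrt\delta\,\zeta,
\]
where $s_t\in\{\pm1\}$ varies in time and $b\in\{\pm1\}$ is constant. Lemma~\ref{le:hard} applies with $\pi_1=\delta/2$, $\pi_2=1/4$, $\Lambda=1/2$ and $\Gamma=3\delta/2$. The optimal equilibrium is
\[
\omega_t^\star=\big(-s_t\delta/2,\ b\sqrt\delta/4,\ 0\big),
\]
and it moves by at most $\delta$ per time step. Tracking some equilibrium is trivial here, because $(0,0,1/3)$ is an equilibrium at all times.

Given an algorithm, let $s_t$ be the sign of the first coordinate of the point it evaluates at time $t$, with $s_t=1$ if that coordinate is zero. At this point, $h_1\ge\delta/2\ge h_2$, so the observation does not depend on $b$. The algorithm therefore takes the same decisions for both values of $b$, and its tracking error is at least $\sqrt\delta/4$ for one of them. For $\delta=10^{-6}$, this is $250$ times the drift, and the error occurs in a component of the target that never moves.

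\section{Conclusion}
The cost of tracking a drifting optimal equilibrium of a monotone game is given by \eqref{eq:intro}. In high dimension, no deterministic algorithm improves on a properly tuned hybrid steepest descent method by more than a constant factor. This remains true when only the equilibrium set and the objective are known to vary slowly. Below the critical dimension, a centroid filter needs fewer evaluations. We leave open whether the logarithm in Theorem~\ref{th:main}(iii) is necessary, whether randomization reduces the expected error, and whether the low-dimensional budget can be attained without a coordinator.

\appendices

\section{Proof of Lemma~\ref{le:equiv}}\label{app:equiv}
Let $S=\fix(\T)$ and $r=\dist(\omega,S)>0$.

(i) Taking $y=\proj_S(\omega)$ in \eqref{eq:attract} gives $\dist(\T(\omega),S)\le\sqrt{r^2-\psi(r)^2}\le r-\psi(r)^2/(2r)$. The function $\psi(r)^2/(2r)$ is positive and non-decreasing.

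(ii) The distance to $S$ is $1$-Lipschitz, so $\|\omega-\T(\omega)\|\ge D(r)$. For $y\in S$, the parallelogram law yields
\[
\big\|\tfrac12(\omega+\T(\omega))-y\big\|^2\le\|\omega-y\|^2-\tfrac14\|\omega-\T(\omega)\|^2\le\|\omega-y\|^2-\tfrac14D(r)^2.
\]
The stated $\psi$ is a modulus, and $\psi(r)\le D(r)/4$ for $r\le\Delta$. \hfill$\blacksquare$

\section{Proofs of Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{le:path}}\label{app:path}
Write $d=d_\eta$ and $\phi_s^\star=\phi_s(\omega_s^\star)$. Optimality gives $\langle\nabla\phi_s(\omega^\star_s),\proj_{S_s}(\omega)-\omega_s^\star\rangle\ge0$. With strong convexity and the gradient bound, we obtain
\begin{equation}\label{eq:growth}
\phi_s(\omega)-\phi_s^\star\ge\tfrac\sigma2\|\omega-\omega_s^\star\|^2-U\dist(\omega,S_s)\quad\text{for all }\omega\in\Y.
\end{equation}

(i) Under Assumption~\ref{as:opt}, the claims follow from $(W-1)\delta\le\eta$ and $\delta\le\eta$. Under Assumption~\ref{as:data}, we have $(W-1)\delta\le d/4\le\eta$. We add \eqref{eq:growth} for $(s,\omega)=(t,\omega^\star_{t+k})$ and for $(s,\omega)=(t+k,\omega_t^\star)$ to get
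\[
\sigma\|\omega^\star_{t+k}-\omega^\star_t\|^2\le2\sup_\Y|\phi_{t+k}-\phi_t|+2Ud_{\mathrm H}(S_{t+k},S_t)\le4U\delta k.
\]
Hence, the target moves by at most $\bar\delta\le\eta$ in one step, and by at most $\sqrt{Rd}\le\eta$ in up to $W-1$ steps.

(ii) We first construct the path so that $\phi_s(y_s)\le\phi_s^\star+Ud$. Under Assumption~\ref{as:opt}, take $y_s=\omega_s^\star$. Under Assumption~\ref{as:data}, let $t'=t+W-1$, $y_{t'}=\omega_{t'}^\star$ and, backward in time, $y_s=\proj_{S_s}(y_{s+1})$. Then $\|y_{s+1}-y_s\|\le\delta$. The selection functions are $U$-Lipschitz on $\Y$, so
\[
\phi_s(y_s)\le\phi_{t'}^\star+2U\delta(t'-s),\qquad\phi_{t'}^\star\le\phi_{t'}(\proj_{S_{t'}}(\omega_s^\star))\le\phi_s^\star+2U\delta(t'-s).
\]
Since $4\delta(W-1)\le d$, the desired bound follows.

In both cases, \eqref{eq:growth} gives $\|y_s-\omega_s^\star\|^2\le2Rd\le\eta^2$, as well as $\phi_s(\omega)-\phi_s(y_s)\ge-U\dist(\omega,S_s)-Ud$. We insert the latter into
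\[
\langle\nabla\phi_s(\omega),\omega-y_s\rangle\ge\phi_s(\omega)-\phi_s(y_s)+\tfrac\sigma2\|\omega-y_s\|^2
\]
and divide by $U$ to obtain \eqref{eq:key}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:hsdm}}\label{app:hsdm}
Let $d=d_\eta$, $W=W_\eta$, $\theta=\gamma_\eta/d$ and $\bar\beta=\beta U=\theta^2d/4$. Note that $\bar\beta\le d\le R/2$. Fix $t$ and the path of Lemma~\ref{le:path}. Consider one update $\omega\mapsto\omega^+$ at a time $s$ of the window, and let $r=\dist(\omega,S_s)$. We have $\dist(\T_s(\omega),S_s)\le r$. Using \eqref{eq:key} at $\T_s(\omega)$ and then \eqref{eq:attract},
\begin{align*}
\|\omega^+-y_s\|^2&\le(1-\bar\beta/R)\|\T_s(\omega)-y_s\|^2+2\bar\beta(r+d)+\bar\beta^2\\
&\le(1-\bar\beta/R)\|\omega-y_s\|^2+\big(2\bar\beta r-\tfrac12\psi(r)^2\big)+3\bar\beta d.
\end{align*}
If $r\ge d$, then $\frac12\psi(r)^2\ge\frac12\theta^2r^2\ge2\bar\beta r$. Thus, $2\bar\beta r-\frac12\psi(r)^2\le2\bar\beta d$ for every $r$. With $q=1-\bar\beta/R$ and $5Rd\le\eta^2$, we find
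\[
\|\omega^+-y_s\|^2\le q\|\omega-y_s\|^2+(1-q)\eta^2.
\]
By the triangle inequality in $\R^2$, $\sqrt{qx^2+(1-q)\eta^2}\le\eta+\sqrt q\,[x-\eta]_+$ for all $x\ge0$. Therefore, each update multiplies the excess $[\|\omega-y_s\|-\eta]_+$ by at most $\sqrt q$. Replacing $y_s$ with $y_{s+1}$ increases it by at most $\delta$. The initial excess is at most $\|\omega_t-\omega_t^\star\|$, because $\|y_t-\omega_t^\star\|\le\eta$. After the whole window,
\[
\|\omega_{t+W}-\omega^\star_{t+W-1}\|\le\eta+q^{KW/2}\|\omega_t-\omega_t^\star\|+(W-1)\delta.
\]
Condition \eqref{eq:Khsdm} reads $KW\ge9R/\bar\beta$, so $q^{KW/2}\le1/2$. Lemma~\ref{le:path}(i) now gives the stated recursion, and the tracking error is at most $6\eta\le\varepsilon$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:filter}}\label{app:filter}
We start with an estimate of the mass removed by one update.

\begin{lemma}\label{le:mass}
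Let $Z$ be identically zero, or have a log-concave density and zero mean. Then, $\E\exp(-\lambda[1+Z]_+)\le1-\lambda+e\lambda^2$ for all $\lambda\ge0$.
\end{lemma}
\begin{proof}
The first case is clear. In the second, let $V=[1+Z]_+$, so that $\E V\ge1$. The function $\Phi(s)=\Pr(V>s)$ is log-concave on $[0,\infty)$ and $\Phi(0)\ge1/e$. Log-concavity gives $\Phi(0)\Phi(s+s')\le\Phi(s)\Phi(s')$. Integrating over $s,s'\ge0$ yields $\E V^2\le2e(\E V)^2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we conclude that $\E e^{-\lambda V}\le\E e^{-\lambda V/\E V}\le1-\lambda+e\lambda^2$.
\end{proof}

The quantities $\mu_\eta$, $\eta/\gamma_\eta$ and $1/W_\eta$ are non-increasing in $\eta$. Hence, \eqref{eq:Kfilter} holds for every scale used by the algorithm. All these scales lie in $[\bar\delta,R]$.

Consider one window. In this proof, write $d,\gamma,\mu,W$ for the quantities in \eqref{eq:scales}, and set $\theta=\gamma/d\le1/4$ and $N=KW$. Let $(y_s)$ be the path of Lemma~\ref{le:path}. We claim that
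\begin{equation}\label{eq:claim}
\|\bar\omega-y_t\|\le14\eta\quad\Longrightarrow\quad\|\bar\omega^{\mathrm{new}}-\omega^\star_{t+W-1}\|\le6\eta.
\end{equation}
Assume the left-hand side, and call an evaluation at time $s$ \emph{good} if $\|\omega-y_s\|\le\eta$.

\emph{1) Loss of the path.} Let $r=\dist(\omega,S_s)$ and $x=\omega-\T_s(\omega)$. Expanding \eqref{eq:attract} gives $2\langle x,\omega-y_s\rangle\ge\|x\|^2+\psi(r)^2\ge2\|x\|\psi(r)$. Thus,
\[
\langle\nu(x),\omega-y_s\rangle\ge\psi(r)\ge\theta(r-d),
\]
which also holds if $x=0$, since then $r=0$. Let $g_0=\nu(x)+\theta\nabla\phi_s(\omega)/U$. Adding $\theta$ times \eqref{eq:key} cancels $r$:
\[
\langle g_0,\omega-y_s\rangle\ge\theta\Big(\frac{\|\omega-y_s\|^2}{2R}-2d\Big)=\gamma\Big(\frac{18\|\omega-y_s\|^2}{\eta^2}-2\Big).
\]
We have $\|g_0\|\le3/2$ and, since $\omega=\proj_\Y(z)$, also $\langle\nu(z-\omega),z-y_s\rangle\ge\|z-\omega\|$. It follows that $\|g\|\le3$ and $\langle g,z-y_s\rangle\ge\langle g_0,\omega-y_s\rangle$. Therefore,
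\begin{equation}\label{eq:loss}
\ell(y_s)\le\tfrac98\big[1-\|\omega-y_s\|^2/\eta^2\big]_+.
\end{equation}

\emph{2) A comparison distribution.} Let $P_0$ be the law in step 1 of the algorithm, and let $\chi=1/(1+\mu)$. Let $Q$ be the law of $Y_s=y_s+X_s$, where $X_t\sim\mathcal N(0,\gamma^2I)$ and $X_{s+1}-\chi X_s\sim\mathcal N(0,(1-\chi^2)\gamma^2I)$ independently of the past. Each $X_s$ has law $\mathcal N(0,\gamma^2I)$. The algorithm is deterministic, so every $\ell$ is a fixed function, and
\begin{equation}\label{eq:noise}
\E_Q\ell(Y_s)\le\ell(y_s)+\frac{\E[\langle g,X_s\rangle]_+}{16\gamma}\le\ell(y_s)+\frac{3}{16\sqrt{2\pi}}\le\ell(y_s)+0.075.
\end{equation}
We bound $\KL(Q\|P_0)$ by the chain rule and the formula
\[
\KL\big(\mathcal N(z_1,v_1I)\,\|\,\mathcal N(z_0,v_0I)\big)=\frac n2\log\frac{v_0}{v_1}+\frac{nv_1+\|z_1-z_0\|^2-nv_0}{2v_0}.
\]
For the initial position, the last fraction is non-positive because $\|\bar\omega-y_t\|\le14\eta$. For a transition, the conditional means differ by $y_{s+1}-y_s-(1-\chi)X_s$, and
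\[
nv_1+\E\|z_1-z_0\|^2\le n(1-\chi^2)\gamma^2+\delta^2+n(1-\chi)^2\gamma^2=\delta^2+2n(1-\chi)\gamma^2=nv_0.
\]
The ratio of the transition variances is
\[
\frac{v_0}{v_1}=\frac{(1+\mu)(\mu^2+\mu+2)}{2+\mu}\le(1+\mu)^2.
\]
Summing the contributions and using \eqref{eq:Kfilter}, we obtain
\begin{equation}\label{eq:KL}
\KL(Q\|P_0)\le n\log\Big(1+\frac{14\eta}{\sqrt n\,\gamma}\Big)+(W-1)n\log(1+\mu)\le\frac N{90}.
\end{equation}

\emph{3) Most evaluations are good.} Each $\ell$ is convex, so $P$ has a log-concave density at every step. Under the current $P$, the variable $\langle g,Y_s-z\rangle$ has zero mean. By Lemma~\ref{le:mass} with $\lambda=1/20$, each normalizing constant is at most $\exp(-0.86/20)$. The product of these constants is $\E_{P_0}e^{-V/20}$, where $V$ is the sum of the $N$ losses. By \eqref{eq:DV} and \eqref{eq:KL},
\[
0.86N\le\E_QV+\tfrac29N.
\]
If at most half of the evaluations were good, then \eqref{eq:loss} and \eqref{eq:noise} would give $\E_QV\le(9/16+0.075)N=0.6375N$. This is impossible, since $0.6375+2/9<0.86$.

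Every good point lies within $\eta+(W-1)\delta\le2\eta$ of $y_{t+W-1}=\omega_{t+W-1}^\star$. Hence, any good point is admissible in step 3 of the algorithm. Conversely, any admissible point is within $4\eta$ of a good point, because two strict majorities intersect. This proves \eqref{eq:claim}.

\emph{4) Induction over the windows.} In the first window, $\|\bar\omega-y_1\|\le2R\le14\eta$. In a later window starting at $t$, the previous scale is at most $2\eta$, so \eqref{eq:claim} gives $\|\bar\omega-\omega^\star_{t-1}\|\le12\eta$. By Lemma~\ref{le:path}, $\|\bar\omega-y_t\|\le14\eta$. Thus, \eqref{eq:claim} applies to all windows. After finitely many of them, both the current and the previous scale equal $\varepsilon/8$. From then on, for each time $s$ in the window starting at $t$,
\[
\|\omega_s-\omega_s^\star\|\le\|\bar\omega-\omega_{t-1}^\star\|+\|\omega^\star_{t-1}-\omega_s^\star\|\le6\eta+2\eta=\varepsilon.
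\]
This completes the proof. \hfill$\blacksquare$

\section{Proofs of Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{le:hard}}\label{app:hard}
For any $c\in\R^H$, let $M_k=\max\{0,c_1,\dots,c_k\}$ and $q_k=M_k-M_{k-1}$. These numbers solve the complementarity problem
\[
q_k\ge0,\qquad M_k-c_k\ge0,\qquad q_k(M_k-c_k)=0,\qquad M_k=\textstyle\sum_{j\le k}q_j.
\]
For a second vector $c'$, it follows that $\langle q-q',(M-c)-(M'-c')\rangle\le0$. Hence,
\begin{equation}\label{eq:tri}
\langle q-q',c-c'\rangle\ge\langle q-q',M-M'\rangle=\tfrac12\Theta,\qquad\Theta:=\|q-q'\|^2+\Big(\sum_k(q_k-q_k')\Big)^2.
\end{equation}
By (a) and $\tau\le1$, we also have
\begin{equation}\label{eq:Gbound}
\Big\|\sum_k(q_k-q'_k)\nabla c_k\Big\|^2\le\Theta.
\end{equation}

(i) Take $c=c(\omega)$ and $c'=c(\omega')$. The left-hand side of \eqref{eq:tri} is then $\langle G(\omega)-G(\omega'),\omega-\omega'\rangle$. With \eqref{eq:Gbound}, this gives
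\[
\|\T(\omega)-\T(\omega')\|^2\le\|\omega-\omega'\|^2-\tfrac14\Theta,
\]
so $\T$ is nonexpansive. Let $S=\{\omega\in\Y\mid M_H(\omega)=0\}$, which contains $(\xi^\star,0)$. For $\omega'=y\in S$, we have $q'=0$, $\T(y)=y$ and $\Theta\ge M_H(\omega)^2$. Thus,
\begin{equation}\label{eq:decrease}
\|\T(\omega)-y\|^2\le\|\omega-y\|^2-\tfrac14M_H(\omega)^2,
\end{equation}
and in particular $\fix(\T)=S$.

At the point $(\xi^\star,R/3)$, every $c_k$ is at most $-\tau R/3$. Moving from $\omega$ toward this point by the fraction $M_H/(M_H+\tau R/3)$ of the segment, we reach $S$. The diameter of $\Y$ is at most $2R/3$, so $r:=\dist(\omega,S)\le2M_H(\omega)/\tau$. By (a), $r\le r_0:=2\Gamma/\tau$.

Next, $\psi(r_0)/r_0\le\tau/4$. If $\tau=1$, this holds by Definition~\ref{def:modulus}. Otherwise, $r_0=4\Gamma\Lambda/R$ and it is the hypothesis of the lemma. Therefore, $\psi(r)\le\tau r/4\le M_H(\omega)/2$, and \eqref{eq:decrease} implies \eqref{eq:attract}.

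(ii) Let $\omega^\star=(\xi^\star,0)$ and $\omega=(\xi,v)\in S$. By (b) and $h_k(\xi)\le\tau v$,
\[
\tfrac1\sigma\langle\nabla\phi(\omega^\star),\omega-\omega^\star\rangle=-\sum_k\pi_kh_k(\xi)+\tfrac R2v\ge\big(\tfrac R2-\tau\Lambda\big)v\ge0.
\]

(iii) With $c'=c+o$, \eqref{eq:tri} gives $\Theta\le2\sqrt\Theta\,\|o\|$. By \eqref{eq:Gbound}, $G(\omega)$ changes by at most $2\|o\|$, so $\T(\omega)$ changes by at most $\|o\|$.

(iv) The operator $\T\circ\proj_\Y$ is nonexpansive, so $F$ is $\frac12$-cocoercive \cite{bauschke11}. Let agent $i$ choose the $i$-th coordinate of $\omega$ in the $i$-th side of the box $\Y$, with cost $J_i(\omega)=\int_0^{\omega_i}F_i(s,\omega_{-i})\,ds$. Since $F$ is continuous and monotone, $J_i$ is continuously differentiable and convex in $\omega_i$, and the pseudogradient is $F$. The Nash equilibria are the fixed points of $\proj_\Y\circ(\Id-F)$, which equals $\T$ on $\Y$. \hfill$\blacksquare$

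\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}
In each case, we specify a set $\Y$ that does not depend on the algorithm. Given any algorithm with budget $K$, we then build a sequence of games on which its tracking error is at least $a:=2\varepsilon$. We may assume that it uses all its evaluations. The function $\phi$ is fixed, so its gradient carries no information.

For an integer $m\le n-2$ and a number $\bar\rho>0$ with $m\bar\rho^2\le a^2$, let
\[
\Xi=[-\bar\rho,\bar\rho]^m\times\{0\}^{n-2-m}\times[-a,a].
\]
Its points have squared norm at most $2a^2\le R^2/16$. We denote the first $m$ coordinates of $\xi$ by $u$ and the last one by $\zeta$. For $b\in\{\pm1\}$ and $0<f\le a$, define
\[
h^b(\xi):=\frac f{2a}(a-b\zeta).
\]
This function takes values in $[0,f]$ on $\Xi$. The constraint $h^b\le0$ forces $\zeta^\star=ba$, with multiplier $2a^2/f$ in Lemma~\ref{le:hard}(b). While the algorithm runs, we maintain a \emph{visible list} of functions and answer each evaluation by \eqref{eq:hardT} for that list. We then complete the list and verify that the added functions were masked.

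In cases (i) and (ii), we take $m\le m_0$ and
\[
\bar\rho=f=\rho,\qquad\Gamma=2\rho,\qquad\Lambda=3a^2/\rho.
\]
Here, $\rho\le24\varepsilon^2/R\le a$, $\psi(4\Gamma\Lambda/R)=\psi(96\varepsilon^2/R)=\Gamma/2$, and $\tau=R\rho/(24\varepsilon^2)\le1$. A complete list consists of one function $s_iu_i+o_i$ for each $i\le m$, in some order, with $s_i\in\{\pm1\}$ and $|o_i|\le\rho$, followed by $h^b-z$ for some $z\ge0$. Condition (a) of Lemma~\ref{le:hard} holds because the gradients are orthogonal with norm at most $1$. Condition (b) holds with
\begin{equation}\label{eq:hardopt}
u_i^\star=-s_i[o_i]_+,\qquad\zeta^\star=b\,[a-2az/\rho]_+,
\end{equation}
and multipliers $[o_i]_+$ and $2a|\zeta^\star|/\rho$. Their sum is at most $m\rho+2a^2/\rho\le\Lambda$.

\medskip
\emph{Case (i).} Let $m=BK$ and divide time into episodes of $2B$ steps. At step $j=0,\dots,2B-1$ of an episode, set $z=2\rho|1-j/B|$ and $o_i=\rho-z$ for all $i$. The order, the signs and $b$ are constant within an episode and are chosen as follows.

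During steps $0,\dots,B-1$, whenever an operator of the current episode is evaluated, select an index $i$ that maximizes $|u_i|$ among those not yet selected in this episode. Choose $s_i$ with $s_iu_i=|u_i|$ and append $s_iu_i+o_i$ to the visible list. There are at most $m$ such evaluations. Once the algorithm has committed to its decision for step $B$, choose $b$ so that the $\zeta$-coordinate of that decision satisfies $b\zeta\le0$. Append the remaining indices with arbitrary signs, and then $h^b-z$. All other evaluations are answered from completed lists.

At each of the above evaluations, the function just appended has value $|u_i|+\rho-z$, and no later function has a larger value. By masking, the answers agree with the complete list. This holds for every $z$, so it also covers evaluations of past operators, as claimed in Remark~\ref{rem:past}. At step $B$ of each episode, $\zeta^\star=ba$ and the error is at least $a$.

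It remains to bound the drift. When $z=2\rho$, all functions are non-positive on $\Xi$, so $\T=\Id$ whatever the order, the signs and $b$. We may therefore compare consecutive games using the same list, with $z$ changed by $2\rho/B$. By \eqref{eq:hardopt}, the target moves by at most
\[
\sqrt{(2\rho\sqrt m/B)^2+(4a/B)^2}\le10\varepsilon/B.
\]
Each equilibrium of one game satisfies $M_H\le2\rho/B$ in the other. By Lemma~\ref{le:hard}(i), the Hausdorff distance is at most $4\rho/(B\tau)=96\varepsilon^2/(RB)$. The choice of $B$ gives the required drift assumption.

\medskip
\emph{Case (ii).} Let $B=\lfloor m_0/(2K)\rfloor\ge1$, $m=2BK\in[m_0/2,m_0]$ and $z=0$. Each index $i$ has an offset $o_i(t)$ and is either \emph{free} or \emph{used}. Initially, all indices are free with offset $\rho$. We apply two rules.
\begin{itemize}
\item At each evaluation, select a free index $i$ that maximizes $|u_i|+o_i(t)$. Choose $s_i$ with $s_iu_i=|u_i|$, declare $i$ used, and append $s_iu_i+o_i(\cdot)$ to the visible list.
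\item Between two time steps, increase each free offset by $2\rho/B$, unless it already equals $\rho$, and decrease each used offset by $2\rho/B$. A used index whose offset reaches $-\rho$ leaves the visible list and becomes free.
\end{itemize}
We show by induction that the selected value $|u_i|+o_i(t)$ is always at least $\rho$. Suppose this was so in the past. Then each selected index had a non-negative offset in $-\rho+(2\rho/B)\mathbb Z$. It became free within $B$ steps and, unless selected again, regained the offset $\rho$ within $B$ further steps. Before a given evaluation at time $t$, at most $2BK-1<m$ selections were made at times $t-2B+1,\dots,t$. Hence, some free index has offset $\rho$, which proves the claim.

These rules define an infinite run that does not involve $b$. We define the complete list at time $t$ by concatenating:
\begin{enumerate}
\item the visible list at the beginning of time $t$;
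\item the indices that are free at that moment, in the order of their next selection and with the signs they receive then;
\item the free indices that are never selected again, in increasing order and with sign $+1$;
\item the function $h^b$.
\end{enumerate}
All offsets are those of time $t$. At each evaluation at time $t$, the visible list is an initial segment of this list. By the selection rule and $h^b\le\rho$, no later function exceeds the one just appended. Thus, the run is valid for both values of $b$. The two targets have $\zeta^\star=\pm a$ at all times, while the decisions coincide. For one value of $b$, the tracking error is at least $a$.

From time $t$ to time $t+1$, the relative order and the signs change only for the indices whose offset has just reached $-\rho$. Their functions are non-positive on $\Xi$, so their position and sign affect neither $\T_{t+1}$ nor \eqref{eq:hardopt}. We may therefore regard the two lists as differing only in the offsets, and
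\[
\|o(t+1)-o(t)\|\le\frac{2\rho\sqrt m}B=\frac{4\rho K}{\sqrt m}\le\frac{4\sqrt2\,\rho K}{\sqrt{m_0}}\le\delta.
\]
Assumption~\ref{as:opt} follows from \eqref{eq:hardopt}, and the bound on $F_{t+1}-F_t$ from Lemma~\ref{le:hard}(iii). Finally, take an equilibrium of either game and move each $u_i$ in the direction $-s_i$ by $|o_i(t+1)-o_i(t)|$, stopping at the boundary of the box. At that boundary, $s_iu_i+o_i\le0$. The result is thus an equilibrium of the other game, which proves Assumption~\ref{as:data}.

\medskip
\emph{Case (iii).} Let $m=n-2$ and $\bar\rho=\delta/(2\sqrt m)$, so that $m\bar\rho^2\le a^2$. We may assume that $K=mL$. Define
\[
\rho_j=4^{-j}\bar\rho,\qquad\lambda_j=\tfrac12\,8^{-j},\qquad f=\tfrac12\lambda_{L-1}\rho_{L-1}=8\cdot32^{-L}\bar\rho,\qquad\Gamma=\bar\rho,\qquad\Lambda=\frac{32^La^2}{2\bar\rho}.
\]
By hypothesis, $\psi(4\Gamma\Lambda/R)=\psi(8\cdot32^L\varepsilon^2/R)\le\Gamma/2$.

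At each time step, we start from an empty visible list and split the evaluations into stages $j=0,\dots,L-1$ of $m$ evaluations each. In stage $j$, index $i$ has an interval $I_{i,j}$ with center $z_{i,j}$ and half-length $\rho_j$, where $I_{i,0}=[-\bar\rho,\bar\rho]$. At an evaluation, select an index that maximizes $|u_i-z_{i,j}|$ among those not yet selected in this stage. Choose $s\in\{\pm1\}$ with $s(u_i-z_{i,j})\ge0$ and append the function
\[
h_{i,j}(u_i)=\lambda_j\big(s(u_i-z_{i,j})+\rho_j/2\big).
\]
Let $I_{i,j+1}$ be the part of $I_{i,j}$ where $h_{i,j}\le0$. It has half-length $\rho_{j+1}$. The complete list ends with $h^b$.

The interval $I_{i,j}$ is the part of $[-\bar\rho,\bar\rho]$ where $h_{i,0},\dots,h_{i,j-1}$ are all non-positive. Hence, if $u_i\in[-\bar\rho,\bar\rho]\setminus I_{i,j}$, then some $h_{i,l}$ with $l<j$ vanishes at the endpoint of $I_{i,j}$ nearest to $u_i$ and satisfies
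\begin{equation}\label{eq:outside}
h_{i,l}(u_i)=\lambda_l\dist(u_i,I_{i,j}).
\end{equation}

We verify masking at an evaluation in stage $j$. The appended function has value at least $\lambda_j\rho_j/2\ge f$, so it masks $h^b$. By the selection rule, it masks the later functions of the same stage. A function $h_{i,k}$ with $k>j$ has slope at most $\lambda_j/8$ in absolute value and vanishes at a point of $I_{i,j}$. Therefore,
\[
h_{i,k}(u_i)\le\tfrac{\lambda_j}8\big(2\rho_j+\dist(u_i,I_{i,j})\big)\le\max\big\{\tfrac12\lambda_j\rho_j,\ \lambda_j\dist(u_i,I_{i,j})\big\}.
\]
By \eqref{eq:outside}, this value does not exceed the maximum of the visible list. So the run is valid for both values of $b$.

We now check the hypotheses of Lemma~\ref{le:hard}. The bound on the gradients in (a) follows from the Cauchy--Schwarz inequality in each coordinate, since $\sum_j\lambda_j^2\le1$. Each $h_{i,j}$ is $\frac12$-Lipschitz and vanishes at a point of $[-\bar\rho,\bar\rho]$, so it is at most $\Gamma$ there; also $h^b\le f\le\Gamma$. For (b), take $u_i^\star=\proj_{I_{i,L}}(0)$ and $\zeta^\star=ba$. If $u_i^\star\ne0$, then \eqref{eq:outside} at $u_i=0$ provides an active function $h_{i,l}$ whose slope has the sign of $-u_i^\star$. We give it the multiplier $|u_i^\star|/\lambda_l\le8^L\bar\rho/4$. With the multiplier of $h^b$, and all others set to zero, the sum is at most
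\[
\frac{8^Lm\bar\rho}4+\frac{32^La^2}{4\bar\rho}\le\Lambda.
\]
As in case (ii), the tracking error is at least $a$ for one value of $b$.

The cube $[-\bar\rho,\bar\rho]^m$ has diameter $\delta$, which gives Assumption~\ref{as:opt}. Replacing the $u$-part of an equilibrium of one game with the $u^\star$ of another yields an equilibrium of the latter, which gives Assumption~\ref{as:data}. Finally, \eqref{eq:Gbound} with $q'=0$ gives $\|G\|\le\sqrt2M_H\le\sqrt2\bar\rho$ on $\Y$, so $\|F_{t+1}-F_t\|\le\sqrt2\bar\rho\le\delta$ everywhere. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
In this proof, $c$ and $C$ denote positive constants that depend only on $p$.

\emph{Upper bounds.} For $\eta=\varepsilon/8$, we have $d_\eta=\varepsilon^2/(2304R)$, and hence $\gamma_\eta\ge2304^{-p}\gamma$. Moreover, $1/W_\eta\le\delta/\eta$ under Assumption~\ref{as:opt}, and $1/W_\eta\le144R\delta/\eta^2$ under Assumption~\ref{as:data}. The right-hand side of \eqref{eq:Khsdm} is thus at most $C\delta\varepsilon/\gamma^2$ and $C\delta R/\gamma^2$, respectively.

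For \eqref{eq:Kfilter}, we use $\log(1+sx)\le s\log(1+x)$ for $s\ge1$. Under Assumption~\ref{as:opt}, $\eta\le W_\eta\delta$, so the right-hand side is at most $1350\,n\log(1+\mu_\eta)\le Cn\log(1+\mu)$. Under Assumption~\ref{as:data}, it is at most
\[
Cn\Big(\log(1+\mu)+\frac{\delta R}{\varepsilon^2}\log\big(1+\sqrt{n_{\mathrm c}/n}\big)\Big).
\]
Theorems~\ref{th:hsdm} and~\ref{th:filter} now give all the upper bounds.

To identify the better algorithm in (i), note that $n\mu=\sqrt{n/n_{\mathrm c}}\,\delta\varepsilon/\gamma^2$. If $n\le n_{\mathrm c}$, then $n\log(1+\mu)\le\delta\varepsilon/\gamma^2$. If $n\ge n_{\mathrm c}$, then $\mu\le\delta/\varepsilon\le1$ and $n\log(1+\mu)\ge\delta\varepsilon/(2\gamma^2)$.

\emph{Lower bounds.} Since $\rho\le96^p\gamma$ and $n-2\ge n/3$, we have $m_0\ge c\min\{n,n_{\mathrm c}\}$. Theorem~\ref{th:lower}(i) yields
\[
K^\star(\varepsilon)\ge c\min\{n,n_{\mathrm c}\}\frac\delta\varepsilon\qquad\text{and}\qquad K^\star(\varepsilon)\ge c\min\{n,n_{\mathrm c}\}\frac{\delta R}{\varepsilon^2}
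\]
under Assumptions~\ref{as:opt} and~\ref{as:data}, respectively. This settles the case $n\ge n_{\mathrm c}$ and gives the second term in (iii).

It remains to show that $K^\star(\varepsilon)\ge cn\log(1+\mu)$ for $n\le n_{\mathrm c}$, under either assumption. If $\mu<4\cdot256^p$, Theorem~\ref{th:lower}(ii) gives $K^\star(\varepsilon)\ge c\min\{n,n\mu\}$, which suffices. Otherwise, let $L\ge1$ be the largest integer with $4(8\cdot32^L)^p\le\mu$. Then,
\[
\psi(8\cdot32^L\varepsilon^2/R)\le(8\cdot32^L)^p\gamma\le\delta/(4\sqrt n),
\]
and $\log(1+\mu)\le CL$ by the maximality of $L$. Theorem~\ref{th:lower}(iii) gives $K^\star(\varepsilon)>(n-2)L\ge cn\log(1+\mu)$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:linear}}\label{app:cor}
Here, $p=1$ and $\gamma=\varepsilon^2/(\kappa R)$. Let $e'$ and $e''$ be the two terms in the definition of $e_1$. Then,
\[
\frac{\delta\varepsilon}{\gamma^2}=K\Big(\frac{e'}\varepsilon\Big)^3,\qquad n\mu=K\Big(\frac{e''}\varepsilon\Big)^2,\qquad\frac{\delta R}{\gamma^2}=K\Big(\frac{e_2}\varepsilon\Big)^4,\qquad n_{\mathrm c}=\frac{\kappa^2R^2}{\varepsilon^2}.
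\]
For $s\ge1$, we get $A(se_1)\le K/s^2$. If $K\le n$, the concavity of the logarithm gives
\[
A(e_1/s)\ge\min\{Ks^3,\ n\log(1+s^2K/n)\}\ge K\log(1+s^2).
\]
Choose a large universal $s$, and then $C\ge\max\{12s,s^2\}$, so that the accuracies $se_i$ and $e_i/s$ satisfy the hypotheses of Theorem~\ref{th:main}. Its parts (i) and (ii) give $K^\star(se_i)\le K<K^\star(e_i/s)$ for $i=1$ and $i=2$, respectively. \hfill$\blacksquare$

\end{document}
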